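\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,tikz}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Halving tail bounds in every direction\\ using one noise vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber showed that adding uniform noise to a real random variable cuts the Markov, Chebyshev, and Chernoff bounds in half. We ask when one noise vector does the same for each linear statistic of a random vector in $\real^d$, where a given norm fixes the scale in each direction. For $d\geq2$, the bound from some convex function with slope one at the threshold can be halved if and only if the unit ball of the norm is an intersection body. In that case one explicit function works, whatever the norm and the dimension. So such halving is possible for every norm exactly when $d\leq4$. For the Euclidean norm, Markov's bound can be halved exactly when $d\leq3$, Chebyshev's exactly when $d\leq7$, and Chernoff's in every dimension.
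\end{abstract}

\section{Introduction}

Although the Markov, Chebyshev, and Chernoff inequalities are tight, Huber~\cite{huber} showed that each gains a factor of $1/2$ when a suitable centered uniform is added to the random variable. This paper asks what remains of that gain when the quantity being estimated is a vector. The answer is governed by the convex bodies that decide the Busemann--Petty problem.

\paragraph{Bounding functions}
Call $\phi:\real\to[0,\infty)$ a \emph{bounding function} if it is convex, nondecreasing, and differentiable at $0$, with $\phi(0)=\phi'(0)=1$. Every such function gives a tight inequality
\[
\prob(W\geq a)\leq\mean[\phi(W-a)].
\]
The standard examples are
\[
\phi_p(u)=(1+u/p)_+^p\quad(1\leq p<\infty),\qquad \phi_\infty(u)=e^u,
\]
which are nondecreasing in $p$. In units where $a=p$, the function $\phi_p$ gives the bound $\mean[W_+^p]/a^p$. So $\phi_1$, $\phi_2$, and $\phi_\infty$ correspond to Markov, Chebyshev, and Chernoff. In this notation, Huber's observation is that a uniform $U$ on $[-1,1]$ satisfies $\prob(u+U\geq0)\leq\phi(u)/2$.

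\paragraph{Sample averages}
Suppose that $X$ is a sample average in $\real^d$, and that different users care about different statistics $\ip{\xi}{X}$. Each statistic could be smoothed separately, but then the estimate of a sum would not be the sum of the estimates. We would rather report one vector $X+U$ from which every user gets the halved bound.

The amount of smoothing depends on the units, so a unit is needed for each statistic. Take it to be $\|\xi\|$, where $\|\cdot\|$ is a norm with closed unit ball $L$. Measuring errors in standard deviations gives a Euclidean norm, that is, one that comes from an inner product. Adding up equal tolerances for the coordinates gives the $\ell_1$ norm.

Say that a random vector $U$ \emph{halves} $\phi$ for this norm if every random vector $X$ independent of $U$ satisfies
\begin{equation}
\label{EQN:halve}
(\forall \xi:\|\xi\|=1)(\forall a)\Big(\prob(\ip{\xi}{X+U}\geq a)\leq\tfrac12\,\mean[\phi(\ip{\xi}{X}-a)]\Big).
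\end{equation}
This is a separate bound for each $\xi$, with the same $U$ throughout. The constant $1/2$ cannot be lowered, as $X=0$, $a=0$, and the pair $\pm\xi$ show.

\paragraph{Intersection bodies}
Our main result (Theorem~\ref{THM:main}) is that for $d\geq2$, some bounding function can be halved if and only if $L$ is an intersection body. When it is, there is a mean zero $U$ that halves
\[
\phi_*(u)=\begin{cases}1/(1-u)&u\leq1/2,\\ 4u&u\geq1/2.\end{cases}
\]
For $u\leq1/2$ this is the average $\int_0^\infty e^{tu}e^{-t}\,dt$ of Chernoff's functions. Its left tail is heavier than theirs, but no function with an integrable left tail works for all intersection bodies (Lemma~\ref{LEM:heavy}).

\paragraph{The classical bounds}
The table lists the dimensions in which each bound can be halved (Theorems~\ref{THM:main}--\ref{THM:other}).
\begin{center}
\begin{tabular}{lll}
&Euclidean norm&Every norm\\ \hline
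Markov&exactly $d\leq3$&exactly $d=1$\\
Chebyshev&exactly $d\leq7$&exactly $d\leq2$\\
Chernoff&all $d$&yes for $d\leq2$, no for $d\geq5$\\
$\phi_*$&all $d$&exactly $d\leq4$
\end{tabular}
\end{center}
We do not know whether Chernoff's function itself can be halved for every norm in dimensions 3 and 4.

\paragraph{Tails of a norm}
The same criterion decides when the bound $\prob(N(X)\geq a)\leq\mean[\phi_*(N(X)-a)]$, for a norm $N$, can be halved in the limit $a\to\infty$. For $d\geq2$ this happens exactly when $N$ is differentiable away from the origin and its dual unit ball is an intersection body (Theorem~\ref{THM:norm}).

\paragraph{Earlier work}
Huber had earlier used multiplicative smoothing to speed up Monte Carlo approximation schemes~\cite{huber2014}. Ramdas and Manole~\cite{rm} developed many inequalities with a randomized threshold and related them to~\cite{huber}. In these works the noise is a scalar attached to one statistic.

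The obvious approach to~\eqref{EQN:halve} is to seek a $U$ for which $\ip{\xi}{U}$ has the same law for every unit $\xi$. Such vectors are Eaton's multidimensional versions~\cite{eaton}, and they are rare. Misiewicz, Lisitsky, and Zastavnyi showed that only $U=0$ qualifies for $\ell_q^d$ when $q>2$ and $d\geq3$. Koldobsky~\cite{koldobsky2009}, who surveys this work, showed that a nontrivial version forces the space to embed in $L_0$. Our construction lets the law vary with $\xi$, and so it covers $\ell_q^3$ and $\ell_q^4$ for all $q\geq1$.

The closest geometric result is due to Kalton and Koldobsky~\cite{kk}. For $0<q<1$, they proved that a convex intersection body is within a factor depending only on $q$ of the unit ball of a subspace of $L_q$. Halving leaves no room for a constant factor. Theorem~\ref{THM:main} gives bounds on the distribution function that are exact to first order at zero, and integrating them recovers their result. Our construction is a change of density in the spirit of theirs, combined with Khintchine's description of a unimodal law as a mixture of uniforms.

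\section{Smoothing in every direction}

From here on $d\geq2$, the Euclidean length is $|\cdot|$, and $Y_\xi=\ip{\xi}{U}$. A \emph{unit} $\xi$ is one with $\|\xi\|=1$. Conditioning on $X$ shows that~\eqref{EQN:halve} is equivalent to
\begin{equation}
\label{EQN:point}
\prob(Y_\xi\geq-u)\leq\phi(u)/2\qquad\text{for all unit $\xi$ and all real $u$.}
\end{equation}
Because this applies to both $\xi$ and $-\xi$, it traps the distribution function of $|Y_\xi|$ between two curves (see Figure~\ref{FIG:corridor}).

\begin{lemma}
\label{LEM:corridor}
If $U$ halves a bounding function $\phi$, then for all unit $\xi$ and $u\geq0$,
\begin{equation}
\label{EQN:corridor}
1-\phi(-u)\leq\prob(|Y_\xi|\leq u)\leq\phi(u)-1.
\end{equation}
Conversely, a symmetric $U$ that satisfies~\eqref{EQN:corridor} halves $\phi$.
\end{lemma}

\begin{proof}
Add~\eqref{EQN:point} for $\xi$ and $-\xi$. At $u$ this gives $1+\prob(|Y_\xi|\leq u)\leq\phi(u)$, and at $-u$ it gives $\prob(|Y_\xi|>u)\leq\phi(-u)$.

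Now let $U$ be symmetric and satisfy~\eqref{EQN:corridor}. For $u\geq0$,
\[
2\prob(Y_\xi\geq-u)=1+\prob(|Y_\xi|\leq u)\leq\phi(u).
\]
For $u>0$, continuity of $\phi$ gives $2\prob(Y_\xi\geq u)=\lim_{t\uparrow u}\prob(|Y_\xi|>t)\leq\phi(-u)$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=3.6,yscale=2.6]
\draw[->] (0,0) -- (2.1,0) node[right] {$u$};
\draw (0,0) -- (0,1) node[left] {$1$};
\draw (1,0.03) -- (1,-0.03) node[below] {$1$};
\draw[thick,red] plot[domain=0:0.5] (\x,{\x/(1-\x)}) node[above] {$u/(1-u)$};
\draw[thick,red] plot[domain=0:2] (\x,{\x/(1+\x)}) node[right] {$u/(1+u)$};
\draw[thick,blue,dashed] (0,0) -- plot[domain=0.6667:2] (\x,{1-4/(27*\x*\x)}) node[right] {$\prob(|Y_\xi|\leq u)$};
\end{tikzpicture}
\caption{The two bounds in~\eqref{EQN:corridor} for $\phi_*$. They are tangent at the origin.}
\label{FIG:corridor}
\end{figure}

Both curves have slope 1 at the origin, so $\prob(|Y_\xi|\leq u)=u+o(u)$ for every unit $\xi$. This is where geometry enters.

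The body $L$ is an \emph{intersection body} if there is a finite Borel measure $\mu$ on the Euclidean sphere $S^{d-1}$ such that
\begin{equation}
\label{EQN:ib}
\int_{\real^d}\frac{g(z)}{\|z\|}\,dz=\int_{S^{d-1}}\Big(\int_{v^\perp}g\Big)\,\mu(dv)
\end{equation}
for all Borel $g\geq0$. In polar coordinates this is the usual definition~\cite{lutwak,glw}, that the radial function of $L$ is the spherical Radon transform of a measure. Both sides integrate $g$ against locally finite measures, so it is enough to check continuous $g$ of compact support.

We use three known facts, all of which can be found in~\cite{koldobsky2005}.
\begin{enumerate}
\item[(F1)] For $2\leq d\leq4$, every origin-symmetric convex body is an intersection body. This is elementary for $d=2$, and is due to Gardner~\cite{gardner} for $d=3$ and Zhang~\cite{zhang} for $d=4$.
\item[(F2)] For $d\geq5$ and $1\leq q\leq\infty$, the unit ball of $\ell_q^d$ is an intersection body if and only if $q\leq2$.
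\item[(F3)] (Brunn) The volume of parallel hyperplane sections of a convex body, raised to the power $1/(d-1)$, is concave on its support. For an origin-symmetric body it is therefore even, and nonincreasing away from zero.
\end{enumerate}

\begin{lemma}
\label{LEM:necessary}
If $U$ halves a bounding function, then $\mean[1/|U|]<\infty$, and for all Borel $g\geq0$,
\begin{equation}
\label{EQN:slab}
\int_{\real^d}\frac{g(z)}{\|z\|}\,dz=\mean\Big[\frac{2}{|U|}\int_{U^\perp}g\Big].
\end{equation}
In particular, $L$ is an intersection body.
\end{lemma}

\begin{proof}
Taking $u=0$ in~\eqref{EQN:corridor} shows that $\prob(U=0)=0$. Let $C=\phi(1)-1\geq1$. By convexity and~\eqref{EQN:corridor}, $\prob(|Y_\xi|\leq u)\leq Cu$ for all unit $\xi$ and $u\geq0$. So for $z\neq0$, the ratio $\prob(|\ip{z}{U}|\leq\epsilon)/\epsilon$ is at most $C/\|z\|$, and it tends to $1/\|z\|$ as $\epsilon\downarrow0$.

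Fix a continuous $g\geq0$ of compact support, and set
\[
G_\epsilon(v)=\frac1\epsilon\int g(z)\ind(|\ip{z}{v}|\leq\epsilon)\,dz.
\]
Since $d\geq2$, the function $1/\|z\|$ is locally integrable. By Tonelli's theorem and dominated convergence, $\mean[G_\epsilon(U)]$ tends to the left side of~\eqref{EQN:slab}.

For $v\neq0$, the slab in the definition of $G_\epsilon(v)$ has width $2\epsilon/|v|$. Hence $G_\epsilon(v)\to(2/|v|)\int_{v^\perp}g$, and $G_\epsilon(v)\leq C_g/|v|$ for a constant $C_g$. Fatou's lemma, applied to a $g$ that equals 1 on the Euclidean unit ball, gives $\mean[1/|U|]<\infty$. Dominated convergence now gives~\eqref{EQN:slab}. This is~\eqref{EQN:ib} for the finite measure $\mu(B)=\mean[(2/|U|)\ind(U/|U|\in B)]$.
\end{proof}

To verify~\eqref{EQN:corridor} in examples, we compare $|Y_\xi|$ with the density $h_p(y)=(1-y/p)^{p-1}\ind(0\leq y<p)$, whose mass beyond $u\geq0$ is $\phi_p(-u)$.

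\begin{lemma}
\label{LEM:crossing}
Let $U$ be symmetric and $1\leq p<\infty$. Suppose that for each unit $\xi$, the variable $|Y_\xi|$ has a density $f\leq1$ such that $f-h_p$ is nonnegative up to some point and nonpositive after it. Then $U$ halves $\phi_p$.
\end{lemma}

\begin{proof}
First, $\prob(|Y_\xi|\leq u)\leq u\leq\phi_p(u)-1$. Second, $\int_0^u(f-h_p)$ rises from 0 and then falls to 0, so it is nonnegative. These are the two sides of~\eqref{EQN:corridor}.
\end{proof}

In the plane, uniform noise still works, once the unit ball has been given a quarter turn.

\begin{lemma}
\label{LEM:plane}
Let $d=2$, let $J$ be rotation by a right angle, and let $\lambda=4/\vol(L)$. If $U$ is uniform on $\lambda JL$, then $U$ halves $\phi_2$, $\phi_\infty$, and $\phi_*$.
\end{lemma}

\begin{proof}
For unit $\xi$, the line $\xi^\perp$ meets $\lambda JL$ in the segment with endpoints $\pm\lambda J\xi$. So the density $f$ of $|Y_\xi|$ has
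\[
f(0)=2\cdot\frac{2\lambda|\xi|}{|\xi|\,\lambda^2\vol(L)}=1.
\]
By (F3), $f$ is concave and nonincreasing on its support $[0,b]$. Hence $f\leq1$ and $1=\int f\geq b/2$. On $[0,b]$ the function $f-h_2$ is concave and vanishes at 0, so once it is negative it stays negative. Beyond $b$ it is nonpositive. By Lemma~\ref{LEM:crossing}, $U$ halves $\phi_2$.

Finally, $\phi_2\leq\phi_\infty$ everywhere and $\phi_\infty\leq\phi_*$ on $(-\infty,1/2]$. For $u\geq1/2$, inequality~\eqref{EQN:point} is trivial for $\phi_*$.
\end{proof}

For example, for the $\ell_\infty$ norm in the plane, $U$ is a pair of independent uniforms on $[-1,1]$.

\section{Smoothing with an intersection body}

Now suppose that $L$ is an intersection body. Lemma~\ref{LEM:necessary} suggests drawing the direction of $U$ from a reweighted $\mu$. The difficulty is to choose its length so that~\eqref{EQN:corridor} holds in all directions, when little is known about $\mu$. We take the length from the parallel sections of $L$ itself. With that choice, $\mu$ disappears from the distribution of $Y_\xi$.

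Let $Z$ be uniform on $L$ and $R=\|Z\|$. Then $\prob(R\leq r)=r^d$ on $[0,1]$. Set
\[
c=\mean[1/R]=d/(d-1).
\]

\begin{lemma}
\label{LEM:construct}
If $L$ is an intersection body, there is a symmetric $U$ such that for all unit $\xi$ and $u>0$,
\begin{equation}
\label{EQN:formula}
\prob(|Y_\xi|\leq u)=\frac1c\,\mean\Big[\frac{1}{\|s\xi+Z\|}\Big],\qquad\text{where } s=\frac1{cu}.
\end{equation}
\end{lemma}

\begin{proof}
For $v\in S^{d-1}$, let $A_v(t)=\vol_{d-1}(L\cap(v^\perp+tv))/\vol(L)$. This is a Borel function of $(v,t)$. By (F3) it is even in $t$ and nonincreasing in $|t|$. It is continuous on its support, which is a compact interval with 0 in its interior. Applying~\eqref{EQN:ib} to the density of $\eta+Z$ gives
\begin{equation}
\label{EQN:potential}
\mean\Big[\frac1{\|\eta+Z\|}\Big]=\int_{S^{d-1}}A_v(\ip{\eta}{v})\,\mu(dv)\qquad\text{for every }\eta\in\real^d.
\end{equation}
At $\eta=0$ both sides equal $c$. So we can draw $(V,H)$ from the probability measure
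\[
c^{-1}\ind(0<h<A_v(0))\,\mu(dv)\,dh.
\]
The set $\{t:A_V(t)\geq H\}$ is an interval $[-T,T]$ with $0<T<\infty$. Let $U=\pm V/(cT)$, with an independent fair sign. Then
\[
|Y_\xi|\leq u\iff|\ip{s\xi}{V}|\leq T\iff H\leq A_V(\ip{s\xi}{V}).
\]
The last event has probability $c^{-1}\int A_v(\ip{s\xi}{v})\,\mu(dv)$, and~\eqref{EQN:potential} finishes the proof.
\end{proof}

The right side of~\eqref{EQN:formula} can be estimated from convexity alone.

\begin{lemma}
\label{LEM:bounds}
For $d\geq3$, the vector $U$ of Lemma~\ref{LEM:construct} is integrable, and for all unit $\xi$,
\[
\prob(|Y_\xi|\leq u)\geq\frac{u}{1+u}\quad(u\geq0),\qquad
\prob(|Y_\xi|\leq u)\leq\frac{u}{1-u}\quad(0\leq u\leq1/2).
\]
\end{lemma}

\begin{proof}
By right continuity we may assume $u>0$. Start with the lower bound. For $r\in[0,1]$, let $t=\min(s,1-r)$. The set $rL-t\xi$ lies in $L$, and so it contains $Z$ with probability $r^d$. Every $z$ in this set satisfies
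\[
\|s\xi+z\|\leq s-t+r=m(r),\qquad\text{where } m(r)=r+(s+r-1)_+.
\]
Since $m$ is continuous and strictly increasing, $\|s\xi+Z\|$ is stochastically at most $m(R)$. Hence
\begin{equation}
\label{EQN:m}
\prob(|Y_\xi|\leq u)\geq c^{-1}\mean[1/m(R)].
\end{equation}
If $s\leq1$, then $(s+r-1)_+\leq sr$, and so $\mean[1/m(R)]\geq c/(1+s)\geq c/(1+cs)$. If $s\geq1$, then $m(R)=s+2R-1$ has mean $s+(d-1)/(d+1)\leq s+1/c$, and Jensen's inequality again gives $\mean[1/m(R)]\geq c/(1+cs)$. Since $cs=1/u$, this is the lower bound.

Next let $u\geq1$, so that $s\leq1$. Then $1/r-1/m(r)\leq(s/r)\ind(r>1-s)$, and~\eqref{EQN:m} gives
\[
\prob(|Y_\xi|>u)\leq\frac sc\int_{1-s}^1d\,r^{d-2}\,dr\leq\frac{d}{u^2}.
\]
So $U$ is integrable.

For the upper bound, let $u\leq1/2$ and $w=1/s=cu$. Since $d\geq3$, we have $c\leq3/2$ and $w\leq3/4$. Choose a linear functional $\ell$ with $\ell(\xi)=1$ and $|\ell|\leq\|\cdot\|$, and set $W=\ell(Z)$. By (F3), $W$ has an even unimodal density on $[-1,1]$, so $\mean[W^2]\leq1/3$. Also $\|s\xi+Z\|\geq s+W>0$. By the symmetry of $W$,
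\[
\mean\Big[\frac1{s+W}\Big]=w\,\mean\Big[\frac1{1-w^2W^2}\Big]
\leq w\Big(1+\frac{w^2}{3(1-w^2)}\Big)\leq w\Big(1+\frac47w\Big)\leq w(1+u).
\]
Dividing by $c$ gives $\prob(|Y_\xi|\leq u)\leq u(1+u)\leq u/(1-u)$.
\end{proof}

Together these lemmas give the main result.

\begin{theorem}
\label{THM:main}
For a norm on $\real^d$, $d\geq2$, with unit ball $L$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some random vector halves some bounding function.
\item[(b)] Some symmetric random vector with mean zero halves $\phi_*$.
\item[(c)] $L$ is an intersection body.
\end{enumerate}
These statements hold for every norm on $\real^d$ if and only if $d\leq4$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{LEM:necessary}. That (c) implies (b) is Lemma~\ref{LEM:plane} when $d=2$, and follows from Lemmas~\ref{LEM:corridor}, \ref{LEM:construct}, and~\ref{LEM:bounds} when $d\geq3$. (For $u\geq1/2$ the upper bound in~\eqref{EQN:corridor} is trivial.) The last sentence follows from (F1) and (F2).
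\end{proof}

For instance, with the $\ell_\infty$ norm, $\phi_*$ can be halved in $\real^4$, while no bounding function at all can be halved in $\real^5$.

For $0<q<1$ and unit $\xi$, the vector in (b) has $3^{-q}/2\leq\mean[|Y_\xi|^q]\leq\pi q/\sin(\pi q)$, by~\eqref{EQN:corridor}. So $\xi\mapsto Y_\xi$ is an embedding in $L_q$ of the kind found by Kalton and Koldobsky.

The left tail $\phi_*(-u)=1/(1+u)$ just fails to be integrable. This cannot be avoided by any function that works for all intersection bodies, since these include the unit ball of $\ell_1^d$.

\begin{lemma}
\label{LEM:heavy}
A bounding function with $\int_0^\infty\phi(-u)\,du<\infty$ cannot be halved for $\ell_1^d$ once $d$ is large enough.
\end{lemma}

\begin{proof}
Let $\beta=\int_0^\infty(2-\phi(u))_+\,du>0$, and choose $M>0$ with $\int_M^\infty\phi(-u)\,du\leq\beta/2$. Suppose that $U$ halves $\phi$. By~\eqref{EQN:corridor}, $\mean|Y_\xi|\geq\beta$ for every unit $\xi$, and $\mean[(|U_i|-M)_+]\leq\beta/2$ for each coordinate. Average the first inequality over $\xi=(\pm1,\ldots,\pm1)/d$, splitting each $U_i$ into its value clipped to $[-M,M]$ and a remainder. Cauchy--Schwarz on the clipped part gives $\beta\leq M/\sqrt d+\beta/2$, which fails for large $d$.
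\end{proof}

\section{Smoothing the Markov, Chebyshev, and Chernoff inequalities}

If $U$ halves $\phi$ for $\|\cdot\|$ and $B$ is an invertible matrix, then $B^{\mathsf T}U$ halves $\phi$ for $\xi\mapsto\|B\xi\|$. So all Euclidean norms behave like $|\cdot|$. For this norm, the natural noise is uniform on the sphere whose radius gives $|Y_\xi|$ density 1 at zero. That radius is
\[
r_d=\Big(\int_0^1(1-x^2)^{(d-3)/2}\,dx\Big)^{-1}=\frac{2\sigma_{d-2}}{\sigma_{d-1}},
\]
where $\sigma_j$ is the surface area of $S^j$. It increases with $d$, and
\[
r_3=1,\qquad r_4=\frac4\pi,\qquad r_7=\frac{15}8,\qquad r_8=\frac{32}{5\pi}=2.037\ldots.
\]

\begin{theorem}
\label{THM:euclid}
For a Euclidean norm on $\real^d$, $d\geq2$, and $1\leq p\leq\infty$, the function $\phi_p$ can be halved if and only if $r_d\leq p$. So Markov's bound can be halved exactly when $d\leq3$, Chebyshev's exactly when $d\leq7$, and Chernoff's always.
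\end{theorem}

\begin{proof}
Suppose that $U$ halves $\phi_p$ with $p<\infty$. Since $\phi_p(-p)=0$, each unit $\xi$ has $|Y_\xi|\leq p$ almost surely. Using a countable dense set of $\xi$ gives $|U|\leq p$ almost surely. Taking $g$ to be the indicator of the unit ball in~\eqref{EQN:slab} gives
\[
\frac{\sigma_{d-1}}{d-1}=\frac{\sigma_{d-2}}{d-1}\,\mean\Big[\frac2{|U|}\Big].
\]
So $1/r_d=\mean[1/|U|]\geq1/p$.

Conversely, let $d\geq3$, $r=r_d\geq1$, and $\alpha=(d-3)/2$. Let $U$ be uniform on the sphere of radius $r$. Then $|Y_\xi|$ has density $f(y)=(1-y^2/r^2)^\alpha\leq1$ on $[0,r)$. With $x=y/r$,
\[
f(y)/h_r(y)=(1+x)^\alpha(1-x)^{\alpha-r+1}.
\]
For $d=3$ this ratio is identically 1. For $d>3$ its derivative has the sign of $(r-1)-(2\alpha-r+1)x$, which is linear in $x$ and positive at 0. So the ratio first increases from 1, and it changes direction at most once. By Lemma~\ref{LEM:crossing}, $U$ halves $\phi_r$, and hence $\phi_p$ for all $p\geq r$. For $d=2$, use two coordinates of the vector for $d=3$.
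\end{proof}

Adding~\eqref{EQN:halve} for $\pm\xi$ at $a=p<\infty$ gives the familiar two-sided form
\begin{equation}
\label{EQN:twosided}
\prob(|\ip{\xi}{X+U}|\geq p)\leq\frac12\cdot\frac{\mean[|\ip{\xi}{X}|^p]}{p^p}.
\end{equation}
Asking only for this form, and only for mean zero $X$, does not change the answer for any norm. Indeed, taking $X=\pm x$ with a fair sign in~\eqref{EQN:twosided} shows that $\pm U$, with a fair sign, satisfies~\eqref{EQN:point} for $\phi_p$.

For example, let $X\in\real^7$ have mean $\theta$ and invertible covariance $\Sigma$, and let $k>0$. Let $\Theta$ be independent of $X$ and uniform on $S^6$, and report $\hat\theta=X+(15k/16)\Sigma^{1/2}\Theta$. Applying~\eqref{EQN:twosided} to $(2/k)\Sigma^{-1/2}(X-\theta)$ gives
\[
\prob\big(|\ip{\xi}{\hat\theta-\theta}|\geq k\operatorname{SD}(\ip{\xi}{X})\big)\leq\frac1{2k^2}\qquad\text{for every }\xi\neq0.
\]
In $\real^8$ no noise achieves~\eqref{EQN:twosided} with $p=2$ for all mean zero $X$, because $5\pi<16$.

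For other norms, the classical bounds meet a second obstacle. Their light left tails give $U$ a covariance matrix, and the norm must be close to the Euclidean norm defined by that matrix.

\begin{theorem}
\label{THM:other}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] Markov's bound can be halved if and only if the norm is Euclidean and $d\leq3$.
\item[(b)] Chebyshev's bound can be halved for every norm on $\real^d$ if and only if $d=2$.
\item[(c)] Chernoff's bound can be halved for every norm on $\real^2$. In any dimension, it can be halved only if $L$ is an intersection body and some Euclidean norm $|\cdot|_0$ satisfies $(1-\ln2)\|\xi\|\leq|\xi|_0\leq\|\xi\|$ for all $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $U$ halves $\phi$, then integrating~\eqref{EQN:corridor} shows that for unit $\xi$,
\[
\int_0^\infty2u\,(2-\phi(u))_+\,du\leq\mean[Y_\xi^2]\leq\int_0^\infty2u\,\phi(-u)\,du.
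\]
For $\phi_1$ both integrals equal $1/3$. So $\|\xi\|^2=3\mean[Y_\xi^2]$ is a quadratic form, and (a) follows from Theorem~\ref{THM:euclid}.

For $\phi_2$ the right integral is $2/3$, and the left is at least
\[
\int_0^{3/4}2u(1-u-u^2/4)\,du=\frac{495}{2048}>\frac29.
\]
For the $\ell_\infty$ norm this gives $\mean[U_i^2]>2/9$ for each $i$, while averaging over $\xi=(\pm1,\ldots,\pm1)$ gives $\sum_i\mean[U_i^2]\leq2/3$. Hence $d<3$. With Lemma~\ref{LEM:plane} this proves (b).

For $\phi_\infty$ the integrals are $2(1-\ln2)^2$ and 2. Take $|\xi|_0^2=\mean[Y_\xi^2]/2$. The rest of (c) is Lemmas~\ref{LEM:necessary} and~\ref{LEM:plane}.
\end{proof}

\section{Smoothing the tail of a norm}

Finally, consider the largest of the statistics, which is the dual norm $N(x)=\max_{\|\xi\|=1}\ip{\xi}{x}$. Every norm arises this way. Say that $\phi$ can be halved \emph{in the far tail of $N$} if, for each $\epsilon>0$ and all large enough $a$, there is a $U$ such that
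\begin{equation}
\label{EQN:far}
\prob(N(X+U)\geq a)\leq(1/2+\epsilon)\,\mean[\phi(N(X)-a)]
\end{equation}
for all $X$ independent of $U$.

When $a$ is large, the surface $N(x)=a$ looks like a hyperplane near each smooth point, and one noise vector has to serve all of these hyperplanes. So the only new issue is corners.

\begin{theorem}
\label{THM:norm}
For a norm $N$ on $\real^d$, $d\geq2$, with dual unit ball $L$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some bounding function with $\phi(-\infty)=0$ can be halved in the far tail of $N$.
\item[(b)] $\phi_*$ can be halved in the far tail of $N$, using bounded symmetric noise that does not depend on $a$.
\item[(c)] $N$ is differentiable away from the origin and $L$ is an intersection body.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

Assume (c). Take $U$ from Theorem~\ref{THM:main}, fix $\delta>0$, and choose $M$ with $\prob(N(U)>M)\leq\delta$. Let $U'=U\ind(N(U)\leq M)$. For unit $\xi$ and real $t$,
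\[
\prob(\ip{\xi}{U'}\geq-t)\leq\phi_*(t)/2+\delta\ind(t\geq0)\leq(1/2+\delta)\phi_*(t).
\]
Because $N$ is convex and differentiable, $\nabla N$ is continuous away from the origin. It is also homogeneous of degree zero, with $\|\nabla N\|=1$. So for large $a$,
\[
N(x+v)\leq N(x)+\ip{\nabla N(x)}{v}+\delta\quad\text{whenever } N(x)\geq a-M,\ N(v)\leq M.
\]
Fix $x$ and let $u=N(x)-a$. If $u<-M$, then $N(x+U')<a$. Otherwise,
\[
\prob(N(x+U')\geq a)\leq(1/2+\delta)\phi_*(u+\delta)\leq(1/2+\delta)e^{2\delta}\phi_*(u),
\]
since $(\ln\phi_*)'\leq2$. Taking $\delta$ small and conditioning on $X$ gives (b).

Now assume (a). Take $\epsilon_n\to0$, $a_n\to\infty$, and $U_n$ satisfying~\eqref{EQN:far}. For unit $\xi$, choose $x$ with $N(x)=\ip{\xi}{x}=1$. Using $X=(a_n+u)x$ and $N\geq\ip{\xi}{\cdot}$ gives
\[
\prob(\ip{\xi}{U_n}\geq-u)\leq(1/2+\epsilon_n)\phi(u)\qquad\text{for } u>-a_n.
\]
As $\phi(-\infty)=0$, the $U_n$ are tight. Let $U$ be a subsequential limit in distribution. By the portmanteau theorem, $\prob(Y_\xi>-u)\leq\phi(u)/2$ for all $u$, and continuity of $\phi$ gives~\eqref{EQN:point}. So $U$ halves $\phi$, and $L$ is an intersection body.

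Suppose that $N$ is not differentiable at some $x$ with $N(x)=1$. Then there are distinct unit $\xi_1,\xi_2$ with $\ip{\xi_i}{x}=1$. They are linearly independent, and their midpoint $\xi_0$ is also a unit vector. Write $Y_i=Y_{\xi_i}$. Using $X=a_nx$ in~\eqref{EQN:far} and passing to the limit gives
\[
\prob(Y_1>0\text{ or }Y_2>0)\leq1/2.
\]
By~\eqref{EQN:point} for $\pm\xi_i$, each of these two events has probability exactly $1/2$. So they agree almost surely, and $2|Y_0|=|Y_1|+|Y_2|\geq|(Y_1,Y_2)|$.

The pair $(Y_1,Y_2)$ halves $\phi$ for the planar norm $(s,t)\mapsto\|s\xi_1+t\xi_2\|$. Lemma~\ref{LEM:necessary} therefore gives $\mean[1/|Y_0|]<\infty$. But $\prob(|Y_0|\leq u)=u+o(u)$ by~\eqref{EQN:corridor}, so
\[
\mean[1/|Y_0|]=\int_0^\infty\prob(|Y_0|\leq u)\,u^{-2}\,du=\infty.
\]
This contradiction proves (c).
\end{proof}

For example, let $N$ be the $\ell_q$ norm. By (F1) and (F2), $\phi_*$ can be halved in its far tail exactly when $1<q<\infty$ in dimensions 2, 3, and 4, and exactly when $2\leq q<\infty$ in dimensions 5 and higher.

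\begin{thebibliography}{99}

\bibitem{eaton} M.~L. Eaton. On the projections of isotropic distributions. \emph{Ann. Statist.} 9 (1981), 391--400.

\bibitem{gardner} R.~J. Gardner. A positive answer to the Busemann--Petty problem in three dimensions. \emph{Ann. of Math.} 140 (1994), 435--447.

\bibitem{glw} P.~Goodey, E.~Lutwak, and W.~Weil. Functional analytic characterizations of classes of convex bodies. \emph{Math. Z.} 222 (1996), 363--381.

\bibitem{huber2014} M.~Huber. Improving Monte Carlo randomized approximation schemes. arXiv:1411.4074, 2014.

\bibitem{huber} M.~Huber. Halving the bounds for the Markov, Chebyshev, and Chernoff inequalities using smoothing. \emph{Amer. Math. Monthly} 126 (2019), 915--927. arXiv:1803.06361.

\bibitem{kk} N.~J. Kalton and A.~Koldobsky. Intersection bodies and $L_p$-spaces. \emph{Adv. Math.} 196 (2005), 257--275.

\bibitem{koldobsky2005} A.~Koldobsky. \emph{Fourier Analysis in Convex Geometry}. Amer. Math. Soc., Providence, 2005.

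\bibitem{koldobsky2009} A.~Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

\bibitem{lutwak} E.~Lutwak. Intersection bodies and dual mixed volumes. \emph{Adv. Math.} 71 (1988), 232--261.

\bibitem{rm} A.~Ramdas and T.~Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

\bibitem{zhang} G.~Zhang. A positive solution to the Busemann--Petty problem in $\real^4$. \emph{Ann. of Math.} 149 (1999), 535--543.

\end{thebibliography}

\end{document}
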